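# Off-Policy Evaluation with Out-of-Sample Guarantees from the Order of the Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to bound the loss of a future individual under a target policy when the data were logged by an unknown policy. Finite-sample methods for this task ordinarily require the propensities, or numerical bounds on them. We show that it is enough to know their *order*, up to a specified odds factor that also covers unmeasured confounding. The resulting limit curve is valid at every sample size, with no assumption on overlap, smoothness or the losses. Without confounding, and with the order given by a score, it matches up to universal constants the informativeness and worst-case accuracy of any method that knows the past policy. With confounding and monotone observed propensities, it attains the sharp bound. When the past policy is only known to be monotone in several covariates, we characterize the covariate distributions for which valid limits can be asymptotically tight.

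## 1 Introduction

A decision policy $\pi$ maps the context $X$ of an individual to an action $A$, and the action results in a loss $L$. Before deploying $\pi$, one would like a number that the next individual's loss will not exceed, with a stated probability. Ek et al. (2023) proposed reporting this number for every probability, as a *limit curve* computed from observational records.

The records were produced by a different policy, and correcting for this requires its propensities. In observational studies these are unknown. A fitted model may be badly calibrated, particularly for rare actions, where its errors matter most. The credible knowledge is often ordinal: a patient with a higher risk score was no less likely to be treated. Such a statement allows propensities that jump or vanish, and it gives no numerical bound on any importance weight.

We show that ordinal knowledge is enough. We construct a limit curve that

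- has finite-sample coverage without propensity values or overlap, allowing a specified degree of misordering and confounding (Theorem 4.1),
- matches, up to constants, an oracle that knows the past policy, for every unconfounded policy that is monotone in a score (Theorem 5.1),
- attains the sharp bound under confounding (Theorem 5.2),
- and, under monotonicity in several covariates, is asymptotically tight whenever any valid method is (Theorem 5.3).

## 2 Problem formulation

We observe independent records $\mathcal D=((X_i,A_i,L_i))_{i=1}^n$ from
$$p(X,U)\,p(A|X,U)\,p(L|A,X,U),$$
where $U$ is unobserved and all three factors are unknown. A future individual follows the same process, except that $A=\pi(X)$. A randomized policy is covered by drawing its random seed for each record and appending the seed to $X$. For $\alpha\in(0,1)$ we seek a limit that does not use the future context and satisfies
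$$\boxed{\ \mathbb P_\pi\{L_{n+1}\le \ell_\alpha(\mathcal D)\}\ge 1-\alpha.\ }\tag{1}$$

Call a unit *concordant* if $A=\pi(X)$ and *discordant* otherwise. Write
$$Z=\mathbb 1(A=\pi(X)),\qquad \rho(X,U)=\mathbb P\{Z=1|X,U\},\qquad e(X)=\mathbb P\{Z=1|X\}.$$

Our knowledge of the past policy is a transitive relation $\preceq$ on contexts, chosen independently of $\mathcal D$. The main example is a *score order*, where $x'\preceq x$ means $s(x')\le s(x)$. We assume that, for some $\Gamma\ge1$ and almost every pair of independent draws $(X,U)$ and $X'$,
$$X'\preceq X\quad\Longrightarrow\quad \frac{e(X')}{1-e(X')}\le\Gamma\,\frac{\rho(X,U)}{1-\rho(X,U)}.\tag{2}$$
The inequality is read after clearing denominators, so propensities may equal 0 or 1. It holds in each of the following situations.

1. There is no confounding, meaning $\rho=e$, and $e$ is nondecreasing along the order. Then $\Gamma=1$.
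2. The function $e$ is nondecreasing, and the odds of $\rho$ are within a factor $\Gamma$ of those of $e$, as in Tan (2006).
3. The odds of $\rho$ are within a factor $\Gamma_0$ of a nominal model $\widehat p$, as in Ek et al. (2023). Take $s(x)=\widehat p(\pi(x)|x)$ and $\Gamma=\Gamma_0^2$. The same choice works if the bound holds only for an *unknown* increasing recalibration of $\widehat p$.

Let $\bar F(\ell)=\mathbb P_\pi\{L>\ell\}$. We assess a limit curve by three quantities:
$$\alpha^*=\inf\{\alpha:\ell_\alpha<\infty\},\qquad \mathrm{Gap}_\alpha=\alpha-\mathbb E\bar F(\ell_\alpha),\qquad \mathrm{Err}_\alpha=\mathbb E|\bar F(\ell_\alpha)-\alpha|,$$
with $\alpha^*=1$ if the curve is never finite. The informativeness $1-\alpha^*$ and the miscoverage gap are the criteria of Ek et al. (2023). The third quantity measures how far the coverage of the reported limit is from its target.

## 3 Background

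We relate the problem to three lines of work.

**Distribution-free inference:** Prediction limits from order statistics go back to Wilks (1941). Tibshirani et al. (2019) extended conformal prediction to known likelihood ratios, and Lei and Candès (2021) applied it to counterfactuals. With estimated weights, the guarantees contain an estimation error or are asymptotic (Lei and Candès, 2021; Yang et al., 2024; Wang and Goel, 2026; Pournaderi, 2026). Gibbs et al. (2025) obtain finite-sample coverage over finite-dimensional linear families of shifts, using thresholds that depend on the future context.

**Sensitivity analysis:** Jin et al. (2023) give conformal guarantees under numerical brackets on the weights. Ek et al. (2023) and Ek and Zachariah (2024) use such brackets for limit curves. Dorn and Guo (2023) derive sharp bounds for the marginal sensitivity model. Condition (2) resembles the model of Rosenbaum (1987), but compares ordered contexts in one direction instead of identical contexts in both.

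**Order constraints and matching:** Gui et al. (2024) evaluate worst-case risks over isotonic likelihood ratios, and Hore et al. (2025) use monotonicity for finite-sample tests of conditional independence. Xu and Otsu (2022) estimate treatment effects under a monotone propensity. Estimating inverse probabilities by spacings or matching counts is an established idea (Abadie and Imbens, 2006; Lewbel and Schennach, 2007; Lin et al., 2023), and our weights are of this kind.

Our contribution is to show that such weights support finite-sample coverage at little cost. One could instead insert a confidence band for a monotone $e$ into a robust method. That would cost the width of the band, typically of order $n^{-1/3}$ or more. Under overlap, the gap obtained below is $O(\log n/n)$.

## 4 Method

Consider first a score order. Sort the records by increasing score, breaking ties with independent uniform variables that we regard as part of $X$. More generally, call a list of $m$ units a *chain* if $X_1\preceq\dots\preceq X_m$. In a chain, let

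- $D_i$ be the number of consecutive discordant units immediately before position $i$,
- $T$ be the position of the second concordant unit, with $T=m+2$ if there are fewer than two.

Define the *charge* of the chain by
$$C(\ell)=(2\Gamma+1)\,T+\sum_{i>T}Z_i\,(1+\Gamma D_i)\,\mathbb 1(L_i>\ell).\tag{3}$$
The proposed limit is
$$\boxed{\ \ell_\alpha(\mathcal D)=\inf\{\ell:\ C(\ell)\le\alpha(n+1)\},\ }\tag{4}$$
with $\inf\emptyset=\infty$.

The run length $D_i$ is roughly geometric with mean $(1-e)/e$. It is observed at contexts below $X_i$, so by (2) the weight $1+\Gamma D_i$ errs on the safe side on average, except near the start of the chain. The term in $T$ pays for that initial stretch and for the unseen weight of the future unit.

Two extensions will be useful.

*Setting contexts aside.* Fix a set $\mathcal G$ of contexts independently of $\mathcal D$. By default it contains all contexts. Only units in $\mathcal G$ enter a chain. Each remaining unit adds $\mathbb 1(Z_i=0\text{ or }L_i>\ell)$ to $C(\ell)$.

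*General orders.* Fix a rule that takes $n+1$ contexts and divides those in $\mathcal G$ into chains, without regard to their indices. It returns at least one chain, possibly empty. Apply the rule to $X_1,\dots,X_n,x$, then delete $x$, keeping its chain even if it becomes empty. Add the charges of all chains and of the units set aside, and compute (4). Finally, take the largest result over the possible future contexts $x$. A null set of $x$ may be omitted. For a score order we use one sorted chain, and the result does not depend on $x$.

**Theorem 4.1.** *Under (2), the limit $\ell_\alpha(\mathcal D)$, with or without the two extensions, satisfies (1) for every $n\ge1$ and every $\alpha\in(0,1)$.*

The proof is given in Appendix A.1.

**Remark 1.** The loss may be replaced by any fixed conformity score. The theorem then gives counterfactual prediction sets with finite-sample coverage and unknown propensities.

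**Remark 2.** Theorem 4.1 of Ek et al. (2023) bounds the future weight by an order statistic of logged weights. The future weight follows the target distribution, however, and the theorem as stated can fail.

To see this, let $X$ be uniform on $\{0,1\}$, $L=X$ and $\pi\equiv1$, with known propensities $e(0)=1/2$ and $e(1)=\epsilon$. Take $n=1000$, equal splits, $\alpha=0.1$, and their parameter $\beta=0.05$. As $\epsilon\to0$, all logged weights are 0 or 2 with probability tending to one. Their limit is then 0 whenever the second split has at least 18 concordant units, so its coverage is close to $1/2$. In (3), the unexplored half of the population makes $T$ large.

For a score order, the whole curve is obtained from two sorts.

**Algorithm 1: Limit curve from a score**

*Input:* data $\mathcal D$, policy $\pi$, score $s$, bound $\Gamma$.

1. Sort the records by score and compute $Z_i$, $D_i$ and $T$.
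2. Give each concordant unit after position $T$ the weight $1+\Gamma D_i$.
3. Sort these units by decreasing loss and accumulate their weights, starting from $(2\Gamma+1)T$, to obtain $C(\ell)$.

*Output:* the pairs $(\alpha,\ell_\alpha)$ from (4).

## 5 Performance analysis

We now determine how much is lost by not knowing the past policy. The lower bounds concern deterministic target policies. We write $a\lesssim b$ when $a\le cb$ for a universal constant $c$.

### 5.1 A single score

**Case: No confounding ($\Gamma=1$).** Suppose the score is continuously distributed. Since only its ranks are used, we may take $S=s(X)$ to be uniform on $(0,1)$. Let $\rho(X,U)=f(S)$, where $f:(0,1)\to[0,1]$ is any nondecreasing function. Define
$$\Lambda(u)=n\int_0^uf,\qquad \Lambda(\nu)=1,\qquad r(\alpha)^2=\int_0^\alpha\min\Big\{\nu,\frac1{nf(u)}\Big\}\,du,$$
with $\nu=1$ if $\Lambda(1)<1$. Thus the lowest-scoring fraction $\nu$ of the population is expected to supply one concordant record.

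**Theorem 5.1.** *In this setting, consider loss distributions for which $\bar F$ is continuous.*

*(a) The limit (4) with $\Gamma=1$ satisfies*
$$\mathbb E\alpha^*\le9\nu,\qquad 0\le\mathrm{Gap}_\alpha\lesssim\nu\log(n+1),\qquad \mathrm{Err}_\alpha\lesssim r(\alpha)\ \text{ for }\alpha\ge\nu .$$

*(b) Let a competing method know the past policy and the distribution of $X$. If its curve is nonincreasing in $\alpha$ and valid for all these loss distributions, then $\mathbb E\alpha^*\ge\nu/12$ under each of them. Whether or not it is valid, for each $\alpha\in[\nu,1/2]$ there is a loss distribution under which $\mathrm{Err}_\alpha\ge r(\alpha)/16$.*

The comparison holds for each $f$ and each $n$, and the method has no tuning parameter. If $f\ge\epsilon$, then $\nu\le1/(n\epsilon)$ and $r(\alpha)\le\sqrt{\alpha/(n\epsilon)}$.

For an example of weak overlap, take $f(u)=u^\gamma$ and fix $\alpha$. Then $r(\alpha)$ has order $n^{-1/2}$ for $\gamma<1$, order $\sqrt{\log n/n}$ for $\gamma=1$, and order $n^{-1/(1+\gamma)}$ for $\gamma>1$. The same algorithm attains all three rates.

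**Case: Unmeasured confounding ($\Gamma>1$).** Fix a loss level $\ell$, such as a clinical guideline value. Let $q(x)=\mathbb P\{L>\ell\,|\,X=x,Z=1\}$ and
$$B(\ell)=\mathbb E\big[e(X)q(X)+(1-e(X))\min\{1,\Gamma q(X)\}\big].$$
Where $\Gamma q(x)\ge1$, it is cheaper to count all discordant units as exceeding $\ell$ than to reweight. This is the purpose of $\mathcal G$.

**Theorem 5.2.** *Suppose $e(X)$ is a positive, nondecreasing function of the score. Let $\widehat q_n$ be fitted independently of $\mathcal D$, with $\mathbb E|\widehat q_n(X)-q(X)|\to0$, and take $\mathcal G=\{x:\Gamma\widehat q_n(x)<1\}$.*

*(a) If $\alpha>B(\ell)$, then $\mathbb P\{\ell_\alpha(\mathcal D)\le\ell\}\to1$.*

*(b) If $\alpha<B(\ell)$, every limit $\ell'_\alpha$ that is valid under (2) has $\mathbb P\{\ell'_\alpha\le\ell\}\le\alpha/B(\ell)<1$ for all $n$.*

The conservativeness that remains at $\ell$ in large samples is therefore forced by the assumptions. By Theorem 4.1, a poor $\widehat q_n$ cannot invalidate the limit.

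### 5.2 Several covariates and no score

Let $X\in\mathbb R^d$ have continuous marginals, and let $x'\preceq x$ mean that $x'$ is strictly smaller in every coordinate. After changing signs, monotonicity in this order covers logistic, probit and additive models with known directions of effect, as well as arbitrary monotone interactions.

Call a Borel set *flat* if no two of its points are ordered. Let $w_n$ be the size of the largest flat subset of $\{X_1,\dots,X_n\}$. We use a partition into the fewest chains, computed from the coordinate ranks. By Dilworth (1950), the fewest chains needed equals the size of the largest flat subset, so at most $w_n+1$ chains are used. The future context has at most $(n+1)^d$ possible rank vectors.

Fix the distribution of $X$. Let $\mathcal M$ consist of all processes with no confounding, $e$ nondecreasing along $\preceq$, $\inf e>0$ and continuous $\bar F$.

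**Theorem 5.3.** *Fix $\alpha\in(0,1)$ and use $\Gamma=1$.*

*(a) For every process in $\mathcal M$ with $e\ge\epsilon$,*
$$\mathrm{Err}_\alpha\lesssim\frac{d\log(n+1)}{\epsilon}\left(\frac{\mathbb Ew_n}{n}+\sqrt{\frac{d\log(n+1)}n}\right).$$

*(b) If every flat set has probability zero, then $\mathrm{Err}_\alpha\to0$ for every process in $\mathcal M$.*

*(c) If some flat set has positive probability, no sequence of limits valid on $\mathcal M$ has $\mathrm{Err}_\alpha\to0$ for every process in $\mathcal M$.*

For example, let $X$ have a bounded density on the unit cube, with $d\ge2$ fixed. Divide the cube into about $n$ cells. A flat set meets at most one cell on each of $O(n^{1-1/d})$ diagonals, and the fullest cell holds $O(\log n)$ points in expectation. Hence $\mathrm{Err}_\alpha$ is at most of order $n^{-1/d}$, up to logarithms.

## 6 Conclusion

Out-of-sample guarantees for a target policy can be obtained from the order of the past propensities alone. For a score order without confounding, the numerical values improve informativeness and worst-case accuracy by at most a constant factor. The same construction accommodates confounding and partial orders.

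The order must be chosen independently of the evaluation data, and $\Gamma$ remains an assumption. We have not optimized the constants. We do not claim that the logarithm in the gap or the rate in Theorem 5.3(a) is optimal.

## A Appendix

### A.1 Proof of Theorem 4.1

Generate $n+1$ independent units from the logging process. Set $Y_j=L_j$ if $Z_j=1$, and otherwise draw $Y_j$ afresh from $p(L|\pi(X_j),X_j,U_j)$. Then $Y_j$ and $Z_j$ are independent given $(X_j,U_j)$, and $Y_{n+1}$ can serve as the future loss.

Apply the partition rule to all $n+1$ contexts. Let $\mathcal E_j$ be the event that $Y_j$ exceeds the limit computed from these chains after deleting unit $j$. By symmetry these events are equally likely, and miscoverage implies $\mathcal E_{n+1}$. We condition on all contexts from now on. It suffices to show that
$$\sum_j\mathbb P(\mathcal E_j)\le t,\qquad t=\alpha(n+1).\tag{5}$$

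**Blocks.** Give each concordant unit $i$ in a chain a *block* with label $\widetilde Y_i=Y_i$. The block has pieces numbered $0,\dots,D_i$. Piece 0 has length 1 and sits at $i$. Piece $h\ge1$ has length $\Gamma$ and sits at the $h$th predecessor of $i$.

Discordant units in chains own no block, but we also put $\widetilde Y_i=Y_i$ for them. A unit outside $\mathcal G$ owns a single piece of length 1, with label $\widetilde Y_i=Y_i$ if it is concordant and $\widetilde Y_i=\infty$ otherwise.

Let $H_j(y)$ be the total length of the blocks with label at least $y$ owned by units other than $j$, *computed as if $j$ were concordant*. It depends only on the other units. Define
$$\psi_j(b)=\mathbb P\{H_j(y)\le b\}\big|_{y=\widetilde Y_j}.$$
This function is nondecreasing and vanishes for $b<0$.

Let $k_j$ be the position of $j$ in its chain, with $k_j=1$ outside $\mathcal G$. Write $e_j=e(X_j)$, $\rho_j=\rho(X_j,U_j)$ and
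$$\theta_j=\frac{1-\rho_j}{1-\rho_j+\Gamma\rho_j}.$$
Condition (2) says that, almost surely,
$$1-e_i\ge\theta_j\quad\text{for every $i$ before $j$ in its chain.}\tag{6}$$

Set $K_j=0$ if $j$ owns a block. Otherwise use fresh randomness to draw $K_j\in\{1,2,\dots,\infty\}$, exceeding $k$ with probability $\theta_j^k$. For a unit in a chain and $h\ge1$,
$$\mathbb P\{K_j=h\,|\,U_j,Y_j\}=(1-\rho_j)(1-\theta_j)\theta_j^{h-1}=\Gamma\rho_j\theta_j^h.\tag{7}$$

**Step 1: Packing.** We claim that for every real $b$,
$$\sum_j\mathbb E\big[\mathbb 1(K_j<k_j)\,\psi_j(b-1-\Gamma K_j)\big]\le b_+.\tag{8}$$

Lay the blocks end to end from 0, in decreasing order of their labels. Piece $h$ of block $j$ ends no later than $H_j(\widetilde Y_j)+1+\Gamma h$. The pieces for which this number is at most $b$ therefore have total length at most $b_+$. This is a version of the weighted rank inequality of Harrison (2012).

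We bound the expected contribution of each piece from below. Piece 0 of unit $j$ contributes exactly $\mathbb E[\mathbb 1(K_j=0)\psi_j(b-1)]$.

For $1\le h<k_j$, piece $h$ exists when $j$ is concordant and its $h$ predecessors are discordant. Given $(U_j,Y_j)$, this has probability at least $\rho_j\theta_j^h$, by (6). Since units are independent, conditioning on this pattern has the same effect on $H_j$ as overwriting those predecessors with discordant units. Overwriting deletes their blocks and changes no other block counted in $H_j$, because later blocks stop at $j$. It can thus only decrease $H_j$.

The expected contribution of piece $h$ is consequently at least
$$\mathbb E[\Gamma\rho_j\theta_j^h\,\psi_j(b-1-\Gamma h)]=\mathbb E[\mathbb 1(K_j=h)\,\psi_j(b-1-\Gamma h)],$$
by (7). Summing over $j$ and $h$ gives (8).

**Step 2: Separating the initial stretches.** Let $T_c^j$ be the value of $T$ in chain $c$ after deleting $j$. These variables are independent of each other and of unit $j$. Fix possible values $a=(a_c)$ and put $|a|=\sum_ca_c$.

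Obtain $H_j^a(y)$ from $H_j(y)$ by dropping, in each chain $c$, the pieces that sit at the first $a_c$ units other than $j$. Each unit carries at most one piece, of length at most $\Gamma$, so
$$H_j(y)\le H_j^a(y)+\Gamma|a|.$$
The piece at a unit, including its owner and label, is determined by that unit and the later units of its chain. Hence $H_j^a$ is independent of the event $\{T^j=a\}$.

On $\mathcal E_j$, the total charge is at most $t$ at some $\ell<\widetilde Y_j$. If also $T^j=a$, every piece counted in $H^a_j(\widetilde Y_j)$ is counted in that charge, since deleting $j$ does not change its owner. Therefore $H_j^a(\widetilde Y_j)+(2\Gamma+1)|a|\le t$. Using first the independence and then the last display,
$$\mathbb P(\mathcal E_j\,|\,U_j,Z_j,Y_j)\le\sum_a\mathbb P\{T^j=a\}\,\psi_j\big(t-(\Gamma+1)|a|\big).\tag{9}$$

**Step 3: The second concordant unit.** Let $\tau_c$ be the position of the first concordant unit in the full chain $c$, or the chain's length plus one if there is none. We always have $T_c^j\ge\tau_c$.

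For the chain $c$ containing $j$, we claim that for every integer $k\ge0$,
$$\mathbb P\{T^j_c\le k\}\le\mathbb P\{\tau_c\le k\}\;\mathbb P\{\min(K_j,k_j)\le k\,|\,U_j,Z_j,Y_j\}.\tag{10}$$
If $Z_j=1$ or $k\ge k_j$, the last factor is 1 and (10) follows from $T_c^j\ge\tau_c$. Otherwise, the event on the left says that at least two of the first $k$ units are concordant. Given the position of the first, the probability of another is at most $1-\theta_j^k$, by (6). This is the last factor, which proves (10).

Let $(\tau_c')$ be a copy of $(\tau_c)$, independent of everything else. Put $V=\sum_c(\tau_c-1)$ and $V'=\sum_c(\tau'_c-1)$. Given $(U_j,Z_j,Y_j)$, the variable $T^j_c$ stochastically dominates $\tau'_c$ in every chain. In the chain containing $j$, it dominates $\max\{\tau'_c,\min(K_j,k_j)\}$, by (10). The chains are independent and there is at least one, so (9) yields
$$\mathbb P(\mathcal E_j)\le\mathbb E\,\psi_j\big(t-V'-1-\Gamma\min(K_j,k_j)\big).\tag{11}$$

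**Step 4: Summation.** Split (11) according to whether $K_j<k_j$. By (8) with $b=t-V'$, the parts with $K_j<k_j$ sum to at most $\mathbb E(t-V)_+$.

The other part arises only when $j$ belongs to a chain $c$. It is at most $\mathbb P\{K_j\ge k_j\}\,\mathbb P\{V'+k_j\le t\}$. By (6),
$$\mathbb P\{K_j\ge k_j\}=\mathbb E[(1-\rho_j)\theta_j^{k_j-1}]\le\mathbb P\{\tau_c>k_j\}.$$
Number the chains. By their independence, this part is at most
$$\mathbb P\Big\{\tau_c>k_j,\ \ \sum_{c'<c}(\tau_{c'}-1)+k_j\le t\Big\}.$$

Now list, chain by chain, the $V$ units in the initial discordant runs. The last event says that $j$ appears in this list at a position no greater than $t$. These probabilities therefore sum to at most $\mathbb E\min(V,t)$. Since $(t-V)_++\min(V,t)=t$, we obtain (5). ∎

### A.2 Moments along a monotone chain

Fix $\ell$. Condition on the contexts of a chain with $e_1\le\dots\le e_m$, and let $\tau$ be as above. Put $q_i=q(X_i)$ and $\mu_i=1+\mathbb ED_i$. Let $J_k$ indicate that the first concordant unit at or after position $k$ exists and has loss above $\ell$. Define $J_k'$ in the same way for the second such unit, and put $J_{m+1}=0$.

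**Lemma A.1.** *We have*
$$\sum_i(e_i\mu_i-1)_+\le\mathbb E\tau,\qquad \sum_k\mathbb EJ_k\le\sum_iq_i+\mathbb E\tau,\qquad \sum_k\mathbb EJ'_k\le\sum_iq_i+2\mathbb E\tau .$$

*Proof.* Monotonicity gives, term by term,
$$e_i\mu_i=\sum_{k\le i}e_i\prod_{k\le l<i}(1-e_l)\ \ge\ \sum_{k\le i}e_k\prod_{k<l\le i}(1-e_l)=\mathbb P\{\tau\le i\}.$$
Also $\sum_ie_i\mu_i=\mathbb E\sum_iZ_i(1+D_i)\le m$. Thus
$$\sum_i(e_i\mu_i-1)_+\le\sum_i(1-e_i\mu_i)_+\le\sum_i\mathbb P\{\tau>i\}\le\mathbb E\tau.$$
The remaining claims follow from $\sum_k\mathbb EJ_k=\sum_ie_i\mu_iq_i$ and $\sum_k\mathbb EJ_k'=\sum_ie_i\mu_i\,\mathbb EJ_{i+1}$. ∎

We also need the unconditional variance of $G=\sum_kJ_k$ for a score order. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}G\le\sum_j\mathbb E(G-G^{-j})^2$, where $G^{-j}$ is computed without unit $j$.

Deleting a discordant unit $j$ changes $G$ by $J_j$. Deleting a concordant one changes it by at most $(1+D_j)\max(J_j,J_j')$. Over the positions $k$ of that unit's block, $(J_k,J_k')$ is constant and $\sum_k(1+D_k)\ge(1+D_j)^2/2$. Hence
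$$\operatorname{Var}G\le3\,\mathbb E\sum_k(1+D_k)(J_k+J_k').\tag{12}$$

### A.3 Proof of Theorem 5.1

Write $g(u)=\min\{\nu,1/(nf(u))\}$ and $r=r(\alpha)$. We have $n\nu\ge1$. Convexity of $\Lambda$ gives
$$\Lambda(u+x)-\Lambda(u)\ge\max\{nf(u)x,\ x/\nu-1\}.\tag{13}$$
Since $nf(\nu/2)\,\nu/2\le\Lambda(\nu)\le1$, we have $g\ge\nu/2$ on $(0,\nu/2)$. Thus $r\ge\nu/2$ when $\alpha\ge\nu$. Without confounding we may take $q(x)=\mathbb P\{Y>\ell|X=x\}$, so that $\mathbb Eq(X)=\bar F(\ell)$.

**Informativeness.** Let $Q$ count the units that have at most one concordant unit before them. Then $T\le Q+2$ and $\alpha^*\le3Q/(n+1)$. Using $\Lambda(u)\ge u/\nu$ for $u>\nu$,
$$\mathbb EQ=n\int_0^1\mathbb P\{\mathrm{Bin}(n-1,\Lambda(u)/n)\le1\}\,du\le n\nu+n^2\nu\int_0^1\mathbb P\{\mathrm{Bin}(n-1,z)\le1\}\,dz\le3n\nu.$$
This proves $\mathbb E\alpha^*\le9\nu$.

For $n\ge2$, (13) gives
$$\mathbb P\{\mathrm{Bin}(n-2,\Lambda(u)/n)\le1\}\le2\big(1-\Lambda(u)/(2n)\big)^{n-2}\lesssim\exp(-u/(2\nu)).$$
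Counting pairs of units among the first $Q$ then yields
$$\mathbb ET^2\lesssim n\nu+n^2\int_0^1u\exp(-u/(2\nu))\,du\lesssim(n\nu)^2.\tag{14}$$
This bound is immediate for $n=1$.

**Miscoverage gap.** Use the $n+1$ units and the notation of Appendix A.1, conditional on the contexts. The labels are almost surely distinct. Define
$$\mathcal F_j=\{3T^j+H_j(Y_j)+D_j\le t\}.$$
Deleting $j$ adds at most $D_j$ to the next block, so $\mathcal F_j\subseteq\mathcal E_j$.

Overwrite the $h$ predecessors of $j$ with discordant units. This cannot decrease $T^j$. Nor can it decrease $H_j+D_j$, because every piece that changes owner passes to $j$. Hence $\mathbb P(\mathcal F_j\,|\,D_j\ge h)\le\mathbb P(\mathcal F_j)$. Without confounding, $Z_j$ is independent of $(D_j,\mathcal F_j)$, and summing over $h\ge0$ gives
$$\mathbb E[Z_j(1+D_j)\mathbb 1(\mathcal F_j)]\le e_j\mu_j\mathbb P(\mathcal F_j)\le\mathbb P(\mathcal E_j)+(e_j\mu_j-1)_+.\tag{15}$$

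Let $R$ be the length of the longest discordant run. Each block has length at most $R+1$, and the blocks have total length at least $n+1-R$. If $t\ge9(R+1)$, then $T^j\le3(R+1)$ for all $j$. In the packing of Step 1, every block that ends by $t-9(R+1)$ then satisfies $\mathcal F_j$. It follows that
$$\sum_jZ_j(1+D_j)\mathbb 1(\mathcal F_j)\ge t-10(R+1),$$
which is also trivially true when $t<9(R+1)$. By (15) and Lemma A.1,
$$\sum_j\mathbb P(\mathcal E_j)\ge t-10\,\mathbb E(R+1)-\mathbb E\tau.$$

Put $h=\lceil2\mathbb E\tau\rceil$. By monotonicity, any $h$ consecutive units are all discordant with probability at most $\mathbb P\{\tau>h\}\le1/2$. Thus $\mathbb P\{R\ge ih\}\le(n+1)2^{-i}$, and $\mathbb E(R+1)\lesssim\mathbb E\tau\,\log(n+1)$. Averaging over the contexts and using $\tau\le T^{n+1}$ and (14) proves the upper bound on the gap. The lower bound is Theorem 4.1.

**Coverage error.** Return to the $n$ logged units. Let $\alpha\ge\nu$, take $0<x<\alpha$, and choose $\ell$ with $\bar F(\ell)=\alpha-x$.

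Given the contexts, $D_k$ is independent of $(J_k,J_k')$. Moreover $\mu_k\le1/f(\alpha)+\beta_k$, where $\beta_k$ is the conditional expected number of $i<k$ with $S_i\le\alpha$ and $Z_i=\dots=Z_{k-1}=0$. By (13),
$$\mathbb E\sum_k\beta_k\le n^2\int_0^\alpha\!\!\int_u^1\Big(1-\frac{\Lambda(v)-\Lambda(u)}n\Big)^{n-2}dv\,du\lesssim n^2\int_0^\alpha g=n^2r^2 .$$
Since $\alpha\ge\nu$, we have $g(\alpha)=1/(nf(\alpha))$, and so $n\alpha/f(\alpha)\le n^2r^2$. Combining (12), Lemma A.1 and $\mathbb E\tau\lesssim n\nu$,
$$\operatorname{Var}G\lesssim\frac{n\alpha+\mathbb E\tau}{f(\alpha)}+n^2r^2\lesssim n^2r^2 .$$

If $\bar F(\ell_\alpha)<\alpha-x$, then $\ell_\alpha>\ell$, so $3T+G\ge C(\ell)>n\alpha$. Lemma A.1 gives $\mathbb EG\le n(\alpha-x)+\mathbb E\tau$. This event therefore implies
$$3T+(G-\mathbb EG)+\mathbb E\tau>nx.$$
By (14) and $\nu\le2r$, the left side has second moment $\lesssim n^2r^2$. The event thus has probability $\lesssim\min(1,r^2/x^2)$. Integrating over $x$ gives $\mathbb E(\alpha-\bar F(\ell_\alpha))_+\lesssim r$. Finally, validity implies
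$$\mathrm{Err}_\alpha\le2\,\mathbb E(\alpha-\bar F(\ell_\alpha))_+,\tag{16}$$
which completes part (a).

**Lower bound on $\alpha^*$.** Let $\ell'_\alpha$ be the competing limit and fix any loss distribution. For $u\le\nu$ and a real $M$, modify it by making the loss under $\pi$ uniform on $(M,M+1)$ whenever $S\le u$. The two data sets can be coupled to differ with probability at most $\Lambda(u)\le u/\nu$. Validity under the modified distribution gives
$$\alpha\ge u\big(\mathbb P\{\ell'_\alpha\le M\}-u/\nu\big),$$
where the probability refers to the original distribution.

For $\alpha\le\nu$, take $u=\sqrt{\alpha\nu}$ and let $M\to\infty$. Then $\mathbb P\{\ell'_\alpha<\infty\}\le2\sqrt{\alpha/\nu}$, and
$$\mathbb E\alpha^*\ge\int_0^{\nu/4}\big(1-2\sqrt{\alpha/\nu}\big)\,d\alpha=\nu/12.$$

**Lower bound on the error.** Put $\eta=g/(8r)\le1/4$ and $\delta=\int_0^\alpha\eta=r/8$, so that $\delta\le\alpha/4$. Define two distributions for the loss under $\pi$ as follows.

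- If $S>\alpha$, the loss is uniform on $(1,2)$.
- If $S\le\alpha$, it is uniform on $(2,3)$ with probability $\tfrac12\pm\eta(S)$, and uniform on $(0,1)$ otherwise.

Discordant records have the same distribution in both cases. On $[1,2]$, the functions $\bar F_+$ and $\bar F_-$ differ by $2\delta$. Outside $[1,2]$, each is at least $\alpha/4$ away from $\alpha$, since $\alpha\le1/2$. Hence $|\bar F_+(\ell)-\alpha|+|\bar F_-(\ell)-\alpha|\ge2\delta$ for every $\ell$.

The Kullback–Leibler divergence between the two data distributions is at most
$$n\int_0^\alpha f\,\frac{4\eta^2}{1/4-\eta^2}\le\frac1{3r^2}\int_0^\alpha nfg^2\le\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. The two errors therefore sum to at least $\delta$, and one of them is at least $r/16$. ∎

### A.4 Proof of Theorem 5.2

(a) Condition on $\widehat q_n$, and let $R$ be the length of the longest discordant run in the chain. For any $\epsilon>0$, the units with $e<\epsilon$ come first, so
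$$\mathbb ER\le n\,\mathbb P\{e(X)<\epsilon\}+O(\epsilon^{-1}\log(n+1)).$$
Thus $\mathbb ER=o(n)$, uniformly in $\mathcal G$. It follows that $\mathbb E\tau$ and $\mathbb ET$ are $o(n)$. By (12), $\operatorname{Var}G\le6n\,\mathbb E(R+1)=o(n^2)$.

Put $I_i=\mathbb 1(L_i>\ell)$. Let $\zeta_i=(1-\Gamma)Z_iI_i$ for units in $\mathcal G$, and $\zeta_i=1-Z_i+Z_iI_i$ for the others. The total charge at $\ell$ is at most
$$(2\Gamma+1)T+\Gamma G+\sum_i\zeta_i.$$
The $\zeta_i$ are independent and bounded. By Lemma A.1 and Chebyshev's inequality, the charge divided by $n+1$ is at most
$$\mathbb E_X\big[eq+(1-e)\{\Gamma q\,\mathbb 1_{\mathcal G}+\mathbb 1_{\mathcal G^c}\}\big]+o_P(1)\le B(\ell)+\Gamma\,\mathbb E_X|\widehat q_n-q|+o_P(1).$$
The right side tends in probability to $B(\ell)<\alpha$.

(b) Let $q_y(x)=\mathbb P\{L>y|X=x,Z=1\}$. Keep the distribution of $(X,Z)$. Given $X$ and $Z$, draw $U$ with survival function $y\mapsto q_y(X)$ if $Z=1$, and $y\mapsto\min\{1,\Gamma q_y(X)\}$ if $Z=0$. Let the loss under $\pi$ equal $U$. Given $X$ and $Z=0$, draw $(A,L)$ from its observed distribution, independently of $U$.

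This process has the observed data distribution. The second distribution of $U$ has density at most $\Gamma$ with respect to the first. Bayes' rule gives $(1-\rho)/\rho\le\Gamma(1-e(X))/e(X)$, and monotonicity of $e$ then gives (2). In this process $\bar F(\ell)=B(\ell)$, so validity forces $B(\ell)\,\mathbb P\{\ell'_\alpha\le\ell\}\le\alpha$. ∎

### A.5 Proof of Theorem 5.3

(a) Condition on the logged contexts. There are at most $(n+1)^d$ partitions, each with at most $w_n+1$ chains. Put $h=\lceil(d+2)\epsilon^{-1}\log(n+1)\rceil$. By a union bound, with probability at least $1-1/n$ no chain in any partition has $h$ consecutive discordant units. Call this event $\Omega$. On it, every chain has $T\le2h+2$.

Take $0<x<\alpha$ and $\ell$ with $\bar F(\ell)=\alpha-x$. Define $J_k^h\le J_k$ as $J_k$, but searching only positions $k,\dots,k+h-1$. On $\Omega$ the two coincide. For each partition, let $G^h$ be the sum of the $J_k^h$ over all chains.

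Since $\mathbb E\tau_c\le1/\epsilon$, Lemma A.1 bounds the conditional mean of $G^h$ by $\sum_iq(X_i)+(w_n+1)/\epsilon$. Changing one record changes $G^h$ by at most $h$. By the bounded differences inequality (Boucheron et al., 2013, Theorem 6.2), $G^h$ exceeds its conditional mean by $z$ with probability at most $\exp(-2z^2/(nh^2))$.

Let $\Xi$ be the largest positive deviation of $G^h$ over the partitions, plus $|\sum_iq(X_i)-n\bar F(\ell)|$. A union bound and integration give $\mathbb E\Xi^2\lesssim nh^2d\log(n+1)$. On $\Omega$, the inequality $\bar F(\ell_\alpha)<\alpha-x$ requires some partition to have charge above $n\alpha$ at $\ell$, and hence
$$nx\lesssim hw_n+\Xi.$$
Apply Chebyshev's inequality to $\Xi$ and integrate over $x$. This gives
$$\mathbb E(\alpha-\bar F(\ell_\alpha))_+\lesssim\frac1n+\frac{h\,\mathbb Ew_n}n+h\sqrt{\frac{d\log(n+1)}n}.$$
Now use (16).

(b) By (a), it suffices to show $\mathbb Ew_n=o(n)$. A strictly increasing map of each coordinate places $X$ in the unit cube. Consider the grid of side $1/k$, and let $\eta_k$ be the largest probability of the union of the cells met by a flat set. There are finitely many unions of cells, so the law of large numbers gives $\limsup_n\mathbb Ew_n/n\le\eta_k$.

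Suppose $\eta_k\ge\eta>0$ along a subsequence. The closures of the corresponding flat sets have a further subsequence that converges in Hausdorff distance to a compact set. This set is flat, because strict ordering is an open condition. Each of its neighborhoods has probability at least $\eta$, and hence so does the set itself. This contradicts the hypothesis, so $\eta_k\to0$.

(c) We adapt the construction of Robins and Ritov (1997). Let $\mathcal A$ be a flat set with probability $a>0$. Outside $\mathcal A$, put $e=3/4$ at points strictly above some point of $\mathcal A$, and $e=1/4$ elsewhere. Any values in $[1/4,3/4]$ on $\mathcal A$ then give a function that is nondecreasing along $\preceq$.

In the reference process, $e=1/2$ on $\mathcal A$ and the loss under $\pi$ is uniform on $(0,1)$. Discordant records have one fixed conditional distribution throughout.

For the alternatives, divide $\mathcal A$ into $k$ cells of equal probability and give them independent fair signs. With $\varphi(y)=2y-1$, use $e=3/4$ and loss density $1-\varphi/3$ on positive cells. Use $e=1/4$ and loss density $1+\varphi$ on negative cells. Each resulting process belongs to $\mathcal M$.

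Fix $n$ and let $k\to\infty$. With probability tending to one, no two of the $n+1$ units share a cell, and their signs are then independent. Because
$$\tfrac12\big[\tfrac34(1-\varphi/3)+\tfrac14(1+\varphi)\big]=\tfrac12,$$
the joint distribution of the data and the future loss, averaged over signs, converges in total variation. In the limit, the data follow the reference process, while the future loss is independent with density $1+a\varphi/3$.

Let $\lambda=\bar F(\ell'_\alpha)$ be the conditional miscoverage of a valid limit under the reference process. Validity under the alternatives gives
$$\mathbb E\Big[\lambda+\frac a3\,\lambda(1-\lambda)\Big]\le\alpha\qquad\text{for every }n.$$
If $\mathbb E|\lambda-\alpha|\to0$, the left side tends to $\alpha+a\alpha(1-\alpha)/3>\alpha$, a contradiction. ∎
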